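# A short analysis of local improvement for Max-Cut on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha\simeq 0.87856$ be the Goemans–Williamson ratio. Feige, Karpinski and Langberg showed that semidefinite programming, hyperplane rounding and local improvement together approximate Max-Cut on unweighted graphs of degree at most $\Delta$ within $\alpha+2^{-33}\Delta^{-4}$. With computer assistance, they obtained $0.921$ for maximal degree 3 and $0.924$ for 3-regular graphs. We give a short proof of all three bounds. For unweighted graphs we prove an expected ratio of $\alpha+1/(500\Delta^4)$ for every $\Delta\ge3$, and of $0.924$ whenever the degree is at most 3. The first bound comes from one conditional expectation, and the second from adding up three linear inequalities. No computer search is used. Better ratios are known in both cases; our contribution is the proof.

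## 1 Introduction

In the Max-Cut problem we are asked to split the vertices of a graph $G=(V,E)$ into two sides so that as many edges as possible run between them. Throughout, graphs are simple and unweighted, and $Opt(G)$ is the size of a largest cut. Goemans and Williamson [GW95] represent the vertices by unit vectors and cut them with a random hyperplane, which gives an expected approximation ratio of $\alpha\simeq0.87856$.

The resulting partition may contain *misplaced* vertices, which have most of their neighbors on their own side. Feige, Karpinski and Langberg [FKL02] showed that moving such vertices improves the ratio on graphs of bounded degree, provided the relaxation includes the triangle constraints of [FG95]. Their Theorem 4.7 gives $\alpha+2^{-33}\Delta^{-4}$ for maximal degree $\Delta$. Their Theorem 4.1 gives $0.921$ for maximal degree 3, and its proof gives $0.924$ for 3-regular graphs. We prove these results again, with slightly better constants.

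Both bounds have since been improved. For degree 3, Halperin, Livnat and Zwick [HLZ04] reach $0.9326$ using three kinds of moves and, to the best of our knowledge, numerical computation. For general $\Delta$, the advantage over $\alpha$ was raised to $\Omega(1/\Delta^3)$ by Florén [Flo16], to $\Omega(1/(\Delta^2\log\Delta))$ by Hsieh and Kothari [HK23], and to $\Omega(1/(\Delta\log\Delta))$ by Buhai et al. [BGH+26]. The last two results allow weights, and both use the power series of the arcsine and the Schur product theorem. Ghosh [Gho26] avoids these tools in proving an advantage of $\Omega(1/\Delta^2)$ for a class of Boolean constraint problems. He couples two Gaussian vectors and estimates how often two hyperplanes are crossed in opposite directions. We do not recover these stronger bounds.

Our starting point is that greedy improvement always collects a $1/\Delta$ fraction of the total gain offered by the misplaced vertices. This short observation replaces the case analysis of [FKL02] for degree 3. It also accounts for all interaction between moves, so the rest of the proof looks at one vertex at a time.

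For degree 3, what remains is an inequality about three vectors, the one checked by computer in [FKL02]. We show that it follows from two linear lower bounds on the probability that a pair is separated.

For general $\Delta$, we condition on a vertex and one neighbor lying just above the hyperplane. Moving the vertex then gains one edge from that neighbor, and in expectation loses almost nothing from each of the others. Linearity of expectation finishes the argument. We need no distinction between odd and even degrees, no second moment and no coupling. The algorithm does not restrict its moves to a window around the hyperplane, as in [HK23, Gho26], and it never discards edges, as in [FKL02, HK23].

Several ideas are borrowed. From [FKL02] we take the relaxation, the charging of a move for the opportunities it destroys, the conditioning on two small projections, and the use of triangle constraints to keep projected neighbors from being opposite. Accounting by vertices for degree 3 is also the approach of [HLZ04]. Estimating the expected positive part of the gain, rather than the probability that it is positive, is due to [HK23]. Additive slack is used to pay for edges that are not tight in [Gho26].

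Section 2 analyzes greedy improvement of an arbitrary partition. Section 3 describes the algorithm, and then treats degree 3 and degree $\Delta$ in turn.

## 2 The greedy phase

Let $\Delta\ge3$ be an upper bound on the degrees of $G$, and fix a partition. The *gain* $\gamma_i$ of a vertex $i$ is the number of its neighbors on its own side minus the number on the other side. Moving $i$ changes the size of the cut by $\gamma_i$, and $i$ is misplaced when $\gamma_i>0$. Write $\gamma_i^+=\max(\gamma_i,0)$.

The *greedy phase* repeatedly moves a vertex of largest gain, as long as this gain is positive. It ends after at most $|E|$ moves.

**Lemma 2.1** *The greedy phase adds at least $\frac1\Delta\sum_i\gamma_i^+$ edges to the cut, where the gains are those of the initial partition.*

**Proof:** Let $\Phi=\sum_i\gamma_i^+$, computed in the current partition. At the end $\Phi=0$, so it suffices to show that a move of gain $p$ lowers $\Phi$ by at most $\Delta p$.

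The term of the moved vertex falls by $p$. The only other terms that can fall belong to the $h$ neighbors on its old side. Each of these falls by at most 2, and also by at most $p$, because $p$ is the largest gain. If $h\le\Delta-1$, the total is at most $p+hp\le\Delta p$. If $h=\Delta$, then $p=\Delta$ and the total is at most $p+2h=3p\le\Delta p$. $\square$

## 3 Semidefinite programming

**Semidefinite relaxation:** For any two vertices $i,j$ put $z_{ij}=(1-v_i\cdot v_j)/2$. We use the program of [FKL02].

| (SDP) | Maximize $Z=\sum_{ij\in E}z_{ij}$ subject to: | |
|---|---|---|
| (1) | $v_i\cdot v_i=1$ | for all $i$ |
| (2) | $(v_i+v_j)\cdot(v_i+v_k)\ge0$ and $(v_i-v_j)\cdot(v_i-v_k)\ge0$ | for all $i,j,k$ |
| (3) | $z_{ij}+z_{ik}+z_{jk}=2$ | for distinct neighbors $j,k$ of $i$, **only when $\Delta=3$** |

A maximum cut, written as $v_i=\pm1$, is feasible. In (2), each factor is $0$ or $2v_i$. In (3), the three vertices cannot share a side, since $i$ would then be misplaced, so exactly two of the three pairs are separated. Hence the optimum satisfies $Z\ge Opt(G)$. As usual, we ignore the arbitrarily small error in solving the program; our constants leave room for it.

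**Algorithm $A$:**

1. Solve (SDP). Draw a standard Gaussian vector $g$, and partition the vertices by the sign of $g\cdot v_i$.
2. Run the greedy phase.

From now on, gains refer to the partition of step 1. Let $c_{ij}$ be 1 if that partition separates $i$ from $j$, and 0 otherwise. Let $\theta_{ij}$ be the angle between $v_i$ and $v_j$, and put $z(\theta)=(1-\cos\theta)/2$, so that $z_{ij}=z(\theta_{ij})$. We recall from [GW95] that $E[c_{ij}]=\theta_{ij}/\pi$, and that

$$\theta/\pi\ \ge\ \alpha\, z(\theta)\qquad(0\le\theta\le\pi),\tag{4}$$

with equality at $0$ and at $\theta_0\simeq2.331$.

Let $N(i)$ be the set of neighbors of $i$, and define

$$W_i=\frac12\sum_{j\in N(i)}c_{ij}+\frac{\gamma_i^+}{\Delta},\qquad\qquad Z_i=\frac12\sum_{j\in N(i)}z_{ij}.$$

By Lemma 2.1 the final cut has at least $\sum_iW_i$ edges, while $\sum_iZ_i=Z\ge Opt(G)$. To prove an expected ratio of $r$, it therefore suffices to show that

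$$E[W_i]\ \ge\ rZ_i\qquad\text{for every vertex } i.\tag{5}$$

This is trivial for isolated vertices, which we disregard.

### 3.1 Graphs of maximal degree 3

**Theorem 3.1** *On unweighted graphs of degree at most 3, algorithm $A$ with $\Delta=3$ has an expected approximation ratio of at least $0.924$.*

**Proof:** Besides (4) we use its additive counterpart,

$$\theta/\pi\ \ge\ z(\theta)-0.106\qquad(0\le\theta\le\pi).\tag{6}$$

Indeed, $z(\theta)-\theta/\pi$ vanishes at $0$ and $\pi$. Its two critical points are given by $\sin\theta=2/\pi$, and its values there are $\pm0.1052\ldots$.

Fix a vertex $i$. For distinct $j,k\in N(i)$, let $m_{jk}$ be the indicator that $i,j,k$ lie on one side, and put

$$Q_{jk}=c_{ij}+c_{ik}+\tfrac43m_{jk}.$$

**Lemma 3.2** $E[Q_{jk}]\ge0.924\,(z_{ij}+z_{ik})$.

**Proof:** A partition separates either none or two of the pairs among three vertices. So $m_{jk}=1-\frac12(c_{ij}+c_{ik}+c_{jk})$, and

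$$3Q_{jk}=c_{ij}+c_{ik}+2(1-c_{jk})+2.$$

Let $s=z_{ij}+z_{ik}\le2$. By (6), $E[c_{ij}+c_{ik}]\ge s-0.212$. Applying (4) to the angle $\pi-\theta_{jk}$, and then constraint (3), gives

$$E[1-c_{jk}]\ \ge\ 0.878\,(1-z_{jk})=0.878\,(s-1).$$

Adding up, $3E[Q_{jk}]\ge2.756\,s+0.032\ge2.772\,s=3\cdot0.924\,s$. $\square$

We now verify (5). If $i$ has degree 3 and has $0,1,2$ or $3$ neighbors on its side, then $\gamma_i^+$ is $0,0,1$ or $3$ respectively. Thus $\gamma_i^+=\sum m_{jk}$, summed over the three pairs of neighbors, and

$$W_i=\tfrac14\sum Q_{jk},\qquad Z_i=\tfrac14\sum(z_{ij}+z_{ik}).$$

If $i$ has degree 2, then $\gamma_i^+=2m_{jk}$, so $W_i=\frac12Q_{jk}$ and $Z_i=\frac12(z_{ij}+z_{ik})$. In both cases Lemma 3.2 gives (5) with $r=0.924$.

If $i$ has a single neighbor $j$, then $W_i=\frac12c_{ij}+\frac13(1-c_{ij})=(2+c_{ij})/6$. By (4), $E[W_i]\ge\frac{2+\alpha}{3}Z_i\ge0.95\,Z_i$. $\square$

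**Remark.** The degree 3 algorithm of [FKL02] orders its moves differently, and Theorem 3.1 holds for that order too. After their reduction, all degrees are 2 or 3. Call a vertex together with two of its neighbors, all on one side, a *good triplet* centered at that vertex. Their rule maximizes $p/q$, where $p$ is the gain of a move and $q$ is the number of good triplets it destroys.

The potential $\Phi$ of Lemma 2.1 counts good triplets, twice if the center has degree 2. We check that it still falls by at most $3p$. If $p\ge2$, then $h=p$ and the fall is at most $p+2h=3p$. If $p=1$, then $q\le3$, because the proof of Lemma 2.1 shows that a vertex of largest gain has ratio at least $1/3$. This suffices unless some destroyed triplet has a center of degree 2. Such a center has ratio at least $2/5$, which forces $q\le2$. One destroyed triplet is centered at the moved vertex, which has degree 3, so the fall is again at most 3.

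### 3.2 Graphs of maximal degree $\Delta$

Constraint (3) plays no role here. Let $\sigma(\theta)=\theta/\pi-\alpha z(\theta)\ge0$ be the slack in (4). We call an edge with angle $\theta$ *tight* if

$$\tan(\theta/2)\in[0,\tfrac1{12}]\cup[2,3].$$

The two intervals contain the two zeros of $\sigma$. The second interval corresponds to $-\frac45\le\cos\theta\le-\frac35$.

**Lemma 3.3** *An edge that is not tight has slack at least $1/1000$.*

**Proof:** Since $\sigma'(\theta)=1/\pi-\frac\alpha2\sin\theta$, the function $\sigma$ rises, falls until $\theta_0$, and then rises again. So it suffices to evaluate it where $\tan(\theta/2)$ is $\frac1{12}$, $2$ and $3$. The values are $0.046\ldots$, $0.0019\ldots$ and $0.0044\ldots$. $\square$

For the next two lemmas, fix a vertex $i$ all of whose edges are tight. For $j\in N(i)$ put $\theta_j=\theta_{ij}$, and write

$$v_j=\cos\theta_j\,v_i+\sin\theta_j\,u_j,$$

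where $u_j$ is a unit vector orthogonal to $v_i$. Whenever $\theta_j=0$, we take $u_j$ to be a fixed unit vector in one additional dimension, to which we also extend $g$.

**Lemma 3.4** *For all $j,k\in N(i)$ we have $u_j\cdot u_k\ge-1/4$.*

**Proof:** Let $\rho=u_j\cdot u_k$. If either angle is zero, then $\rho$ is 0 or 1. Otherwise let $T_j=\tan(\theta_j/2)$. The vectors $v_i+v_j$ and $v_i-v_j$ are positive multiples of $v_i+T_ju_j$ and $T_jv_i-u_j$ respectively, and likewise for $k$. Hence constraints (2) read

$$1+T_jT_k\,\rho\ge0\qquad\text{and}\qquad T_jT_k+\rho\ge0.$$

By tightness, either $T_jT_k\ge4$ or $T_jT_k\le1/4$. Use the first inequality in the former case and the second in the latter. $\square$

**Lemma 3.5** $E[\gamma_i^+]\ge1/(1000\Delta^2)$.

**Proof:** Put $x=g\cdot v_i$ and $y_k=g\cdot u_k$ for $k\in N(i)$. These are standard normal variables, and $x$ is independent of the $y_k$. Choose any neighbor $j$, let $\delta=1/(4\Delta)$, and consider the event

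$$B:\qquad 0<2x<y_j<\delta.$$

This is a triangle of area $\delta^2/4$, on which the density of $(x,y_j)$ is at least $e^{-\delta^2}/(2\pi)>1/7$. So $\Pr[B]\ge\delta^2/28$.

Condition on values of $x$ and $y_j$ satisfying $B$. Every neighbor $k$ with $y_k\ge y_j$ lies on the side of $i$, because

$$g\cdot v_k=x\cos\theta_k+y_k\sin\theta_k\ \ge\ x(\cos\theta_k+2\sin\theta_k)>0.$$

The last step holds since a tight angle is either acute, or has cosine at least $-\frac45$ and sine at least $\frac35$. In particular, $j$ contributes $+1$ to $\gamma_i$.

For any other neighbor $k$, let $\rho=u_j\cdot u_k$. If $\rho=1$, then $y_k=y_j$. Otherwise $y_k=\rho y_j+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard normal and independent of $(x,y_j)$. Then $y_k\ge y_j$ exactly when

$$\xi\ \ge\ y_j\sqrt{\frac{1-\rho}{1+\rho}}.$$

By Lemma 3.4 the right-hand side is less than $2\delta$, and the normal density is below $1/2$. So in either case $k$ lies on the side of $i$ with probability at least $\frac12-\delta$, and its expected contribution to $\gamma_i$ is at least $-2\delta$.

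Summing over the neighbors gives $E[\gamma_i\mid B]\ge1-2\delta\Delta=\frac12$. Therefore

$$E[\gamma_i^+]\ \ge\ \Pr[B]\;E[\gamma_i\mid B]\ \ge\ \frac{\delta^2}{56}=\frac1{896\Delta^2}.\qquad\square$$

**Theorem 3.6** *For every $\Delta\ge3$, algorithm $A$ has an expected approximation ratio of at least $\alpha+\frac1{500\Delta^4}$ on unweighted graphs of degree at most $\Delta$.*

**Proof:** For every vertex $i$,

$$E[W_i]-\alpha Z_i=\frac12\sum_{j\in N(i)}\sigma(\theta_{ij})+\frac{E[\gamma_i^+]}{\Delta},$$

and both terms on the right are non-negative. If some edge at $i$ is not tight, the first term is at least $1/2000$ by Lemma 3.3. Otherwise the second is at least $1/(1000\Delta^3)$ by Lemma 3.5. Since $Z_i\le\Delta/2$, in both cases

$$E[W_i]-\alpha Z_i\ \ge\ \frac1{1000\Delta^3}\ \ge\ \frac{Z_i}{500\Delta^4}.$$

This is (5). $\square$

Graphs of maximal degree 1 or 2 are covered by Theorem 3.1, so the ratio $\alpha+2^{-33}\Delta^{-4}$ of [FKL02] follows for every $\Delta\ge1$.

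**Remark.** For general $\Delta$ the order of the moves affects only the constant. Any move of gain $p\ge1$ has $h\le(\Delta+p)/2$, so it lowers $\Phi$ by at most $p+2h\le2\Delta p$. Moving misplaced vertices in an arbitrary order, until none remain, therefore gives an expected ratio of at least $\alpha+1/(1000\Delta^4)$ for $\Delta\ge3$.
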